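# A k/m Generalisation Bound for the Kernel Lasso with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Polytope Faces Pursuit (KPFP) builds sparse kernel regressors by moving between faces of the polar polytope of the Lasso. For $k$ basis vectors and $m$ examples, Diethe and Hussain bounded the gap between true and empirical error by a term of order $\sqrt{k\ln m/m}$, and asked for a tighter bound with which to choose $k$. We show that for the Lasso solution itself, at a fixed penalty and with clipped predictions, the gap is with high probability $O\big((k+\ln m)/(qm)+\sqrt{\ln m/m}\big)$. Here $k$ is the observed number of tight constraints of the polytope. The labels lie in $[0,1]$, and their conditional law must dominate $q$ times the uniform law. This can be arranged for any distribution by redrawing each training label with probability $q$. Nothing is assumed about the kernel, the input distribution or the size of the weights. The same bound holds over a fixed finite dictionary, with no dependence on its size. Minimising the bound over a grid of penalties satisfies an oracle inequality. Examples show that the term $k/m$ is needed, that the factor $1/q$ is needed for general dictionaries, and that the unshrunk weights of KPFP can have a gap of order $\sqrt{k/m}$.

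**Keywords:** Polytope Faces Pursuit, Lasso, Sample Compression Bounds, Degrees of Freedom, Regression, Kernel methods.

## 1 Introduction

A regressor built from few basis functions is expected to generalise well, and a basic question is how much each basis function costs. Given inputs $x_1,\dots,x_m$ with kernel matrix $\mathbf K$ and outputs $\mathbf y$, a standard way to obtain a sparse regressor is the Lasso [21],

$$\min_{\boldsymbol\alpha}\ \tfrac12\|\mathbf y-\mathbf K\boldsymbol\alpha\|_2^2+\lambda\|\boldsymbol\alpha\|_1. \tag{1}$$

The residual of the solution, divided by $\lambda$, lies in the polar polytope

$$\{\mathbf c:\ \|\mathbf K'\mathbf c\|_\infty\le1\}, \tag{2}$$

and only the columns whose constraints are tight receive weight.

Greedy methods approach the same task one column at a time. Kernel Matching Pursuit [23] selects columns by their correlation with the residual, while Polytope Faces Pursuit [19] follows a path through the faces of (2). Diethe and Hussain [8] gave the kernel version of the latter, KPFP. Building on [15], they combined sample compression [11] with the pseudo-dimension to bound the gap between true and empirical error by a term of order $\sqrt{k\ln m/m}$, for any regressor with $k$ basis vectors. In their experiments this bound stopped the algorithm too early. They left open the problem of tightening it so that it could select $k$.

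The general theory offers little room for this. The rate $\sqrt{k\ln(m/k)/m}$ is optimal for arbitrary agnostic compression schemes [13]. Stable schemes avoid the logarithm [3,4,14], but the Lasso weights depend on all $m$ labels, so the basis vectors do not form such a scheme. The Lasso is not uniformly stable either [24]. Learning rates for (1) have instead been derived from smoothness or capacity assumptions on the kernel [16,20].

Classical statistics suggests a much smaller cost. For fixed inputs and Gaussian noise of variance $\sigma^2$, the expected gap of the Lasso is $2\sigma^2\mathbb E[k]/m$ when the columns are linearly independent [22,25]. This concerns fresh labels at the same inputs. Estimates of the error at new inputs in terms of $k$ are known for Gaussian features [1,2]. For clipped least squares on $k$ features fixed in advance, bounds of order $k/m$ hold in expectation for arbitrary inputs [18].

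We prove that a cost of order $1/m$ per basis vector holds at new inputs, with high probability, for every kernel and every input distribution. The one requirement is noise in the labels, which the learner may add. For labels in $[0,1]$ and noise level $q$, defined in section 2.1, the clipped Lasso regressor $f$ at a fixed penalty satisfies

$$|\mathrm{err}(f)-\mathrm{err}_S(f)|\le\frac{12k}{qm}+\sqrt{\frac{2\Lambda}{m}}+\frac{8\Lambda}{qm},\qquad\Lambda=\ln\frac{2e\sqrt m}{\delta}, \tag{3}$$

with probability at least $1-\delta$, where $k$ counts the tight constraints. No union bound over the choice of basis vectors is taken. As a result the bound also holds over a fixed finite dictionary of any size, and for labels with a density it extends to every strongly convex penalty. We know of no earlier bound for the Lasso in terms of sparsity that is free of the input distribution, the dictionary size and the weight norm.

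The proof encodes all possible training runs on subsets of a larger sample as distinct points of a unit cube, and then compares volumes. Counting training subsets of a larger sample is familiar from compression arguments. Changes of variables between the noise and the solution of a convex problem are used in differential privacy [6] and conic geometry [17]. Our main inequality has the exponential form of Catoni's bounds [5], and random labels have been used to certify classifiers in [12].

Section 2 gives the bound and a rule for choosing $k$. Section 3 gives examples which show its limits. In particular, (3) is false for the unshrunk weights that KPFP returns.

## 2 Counting the Tight Constraints

### 2.1 Preliminaries

The sample $S$ consists of $m$ i.i.d. examples $(x_i,y_i)$, with $y_i\in[0,1]$ except in Corollary 2. The input space is standard Borel and all functions are measurable. The kernel $\kappa$ may be any real function of two inputs. We write $\mathbf K[i,j]=\kappa(x_i,x_j)$, $\mathbf K[:,j]$ for the $j$th column, and $'$ for the transpose.

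The regressor is trained on labels $s_1,\dots,s_m$. For $0<q\le1$, we say that these have *noise level $q$* in either of two cases.

* **Natural noise.** The conditional law of $y$ given $x$ dominates $q$ times the uniform law on $[0,1]$, and $s_i=y_i$.
* **Added noise.** The distribution is arbitrary. Independently for each $i$, the label $s_i$ is drawn uniformly from $[0,1]$ with probability $q$, and equals $y_i$ otherwise.

The *kernel Lasso* solves (1) with $\mathbf s$ in place of $\mathbf y$. If there are several solutions it takes the one of least Euclidean norm. We put

$$g(x)=\sum_j\alpha_j\kappa(x,x_j),\qquad\mathbf r=\mathbf s-\mathbf K\boldsymbol\alpha,\qquad T=\{j:|\mathbf K[:,j]'\mathbf r|\ge\lambda\},\qquad k=|T|.$$

The regressor $f$ is $g$ clipped to $[0,1]$. If $\mathbf K$ is invertible, as for a Gaussian kernel on distinct inputs, the solution is unique, and $k$ is its number of nonzero weights for almost every $\mathbf s$ [25].

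**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\mathbf y$, $\mathbf s$ | Observed labels and training labels |
| $g$, $f$ | Regressor before and after clipping |
| $\mathbf t$, $\mathbf r$ | Predictions of $g$ and residuals |
| $T$, $k$ | Tight constraints and their number |
| $\boldsymbol\Pi$ | Jacobian of $(g(x_i))_{i\le m}$ with respect to $\mathbf s$ |
| $\mathbf I$, $\mathbf e_i$, $\mathbf 1$ | Identity matrix, $i$th unit vector, vector of ones |

### 2.2 Algorithm

Suppose that a face of (2) is defined by linearly independent signed columns $\tilde{\mathbf A}$, with pseudo-inverse $\tilde{\mathbf A}^\dagger$. On this face KPFP computes $\mathbf c=(\tilde{\mathbf A}^\dagger)'\mathbf 1$ and returns the least squares weights $\tilde{\mathbf A}^\dagger\mathbf s$. A Lasso solution on the same face has the shrunk weights $\tilde{\mathbf A}^\dagger(\mathbf s-\lambda\mathbf c)$. We use the shrunk weights, whose faces can be found by homotopy [9], and select among them by minimising (3).

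> **Require:** sample $S$, kernel $\kappa$, noise level $q$, penalties $\lambda_1,\dots,\lambda_J>0$ fixed in advance
>
> 1. Form training labels $\mathbf s$ with noise level $q$.
> 2. For each $j$, compute the kernel Lasso at $\lambda_j$, its clipped regressor $f_j$ and its number of tight constraints $k_j$.
> 3. Choose $\hat\jmath$ to minimise $\frac1m\sum_i(f_j(x_i)-y_i)^2+\frac{12k_j}{qm}$.
>
> **Ensure:** regressor $f_{\hat\jmath}$

**Algorithm 1.** Choosing the number of basis vectors

### 2.3 Generalisation Error Bound

The true and empirical errors are always measured on the observed labels:

$$\mathrm{err}(f)=\mathbb E_{(x,y)}(f(x)-y)^2,\qquad\mathrm{err}_S(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.$$

We use the area formula [10, 3.1.8 and 3.2.5] in the following form. If a map $\Phi$ from an open subset of $\mathbb R^N$ to $\mathbb R^N$ is injective on a Borel set $A$ and differentiable at every point of $A$, then $\Phi(A)$ is measurable and has volume $\int_A|\det D\Phi|$.

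We first treat two kinds of strongly convex learning rule. Each minimises $\frac12\sum_i(s_i-g(x_i))^2+\Psi(\boldsymbol\alpha)$, and each comes with a set $B$ of training examples that serve as basis vectors. Let $\varepsilon>0$.

**(a)** *Fixed features.* Here $g(x)=\langle\boldsymbol\alpha,\phi(x)\rangle$ for a fixed map $\phi$ into a separable Hilbert space. The penalty $\Psi$ is fixed, proper, lower semicontinuous and $\varepsilon$-strongly convex. We put $B=\emptyset$.

**(b)** *Kernel expansions.* Here $g(x)=\sum_j\alpha_j\kappa(x,x_j)$, summed over the training examples, and $\Psi(\boldsymbol\alpha)=\lambda\|\boldsymbol\alpha\|_1+\frac\varepsilon2\|\boldsymbol\alpha\|_2^2$. We let $B$ be the support of $\boldsymbol\alpha$.

In both cases we measure complexity by $d=|B|+\operatorname{tr}\boldsymbol\Pi$.

We need to compare runs on different training sets. Fix inputs $x_1,\dots,x_N$. For a run on $M\subseteq\{1,\dots,N\}$ with labels $\mathbf s\in\mathbb R^M$, put $t_i=g(x_i)$ for every $i\le N$. Put $r_i=s_i-t_i$ for $i\in M$, and $r_i=0$ otherwise. In case (b), extend $\boldsymbol\alpha$ by zeros.

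**Lemma 1.** *Rules (a) and (b) have the following properties.*

*(i) For almost every $\mathbf s$, we have $r_i\ne0$ for all $i\in M$, and $\boldsymbol\Pi$ exists and is symmetric with eigenvalues in $[0,1]$.*

*(ii) If two runs satisfy $B\cup\tilde B\subseteq M\cap\tilde M$, then $\langle\mathbf r-\tilde{\mathbf r},\mathbf t-\tilde{\mathbf t}\rangle\ge\varepsilon\|\boldsymbol\alpha-\tilde{\boldsymbol\alpha}\|^2$.*

*Proof.* Let $\mathbf A$ map weights to fitted values on $M$. Optimality says that $\mathbf A'\mathbf r_M\in\partial\Psi(\boldsymbol\alpha)$. Hence $\mathbf s=\mathbf r_M+\nabla\Theta(\mathbf r_M)$, where $\Theta=\Psi^*\circ\mathbf A'$ is convex with a Lipschitz gradient.

The labels for which $r_i=0$ therefore form a Lipschitz image of a hyperplane, which is a null set. Also $\mathbf s\mapsto\mathbf r_M$ is the proximal map of $\Theta$, so it is the 1-Lipschitz gradient of a convex function. Its Jacobian $\mathbf I-\boldsymbol\Pi$ thus exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. This proves (i).

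In case (a), part (ii) is the strong monotonicity of $\partial\Psi$. In case (b), let $\mathbf K$ be the $N\times N$ kernel matrix. Both weight vectors vanish outside $M\cap\tilde M$, so

$$\langle\mathbf r-\tilde{\mathbf r},\mathbf t-\tilde{\mathbf t}\rangle=\sum_{j\in M\cap\tilde M}\big(\mathbf K[:,j]'\mathbf r-\mathbf K[:,j]'\tilde{\mathbf r}\big)(\alpha_j-\tilde\alpha_j).$$

For these $j$ the optimality condition $\mathbf K[:,j]'\mathbf r\in\lambda\,\partial|\alpha_j|+\varepsilon\alpha_j$ holds in both runs. Each term is therefore at least $\varepsilon(\alpha_j-\tilde\alpha_j)^2$. □

Next we allow a general loss. Write an example as $z=(w,s)$, where $s$ is the training label and the *context* $w$ contains the input $x$. For natural noise $w=x$, and for added noise $w=(x,y)$. Let $\ell(z,t)$ be the loss of predicting $t$. We assume the following for constants $\ell_0$, $L$ and $\beta\ge1$, and intervals $[a(w),b(w)]$.

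**(A1)** The loss takes values in $[\ell_0,\ell_0+1]$. It is continuous in $s$ and $L$-Lipschitz in $t$. It is constant in $t$ on $(-\infty,a(w)]$ and on $[b(w),\infty)$.

**(A2)** Given $w$, the label has a density $p$ and distribution function $F$. We have $LF(s)\le\beta p(s)$ for almost every $s\le b(w)$, and $L(1-F(s))\le\beta p(s)$ for almost every $s\ge a(w)$.

The next lemma is the main step. In it, $\mathbb E_z$ averages over a fresh example with $g$ held fixed.

**Lemma 2.** *Assume (A1) and (A2). Let $g$ be produced by rule (a) or (b) from $m$ i.i.d. examples, and let $0<\eta\le1/(4\beta)$. Then*

$$\mathbb E\exp\Big(m\,\mathbb E_z\big[1-e^{-\eta\ell(z,g(x))}\big]-\eta\sum_{i=1}^m\ell(z_i,g(x_i))-3\beta\eta d\Big)\le e\sqrt m. \tag{4}$$

*Proof.* We may assume that $\ell$ is continuously differentiable in $t$. To see this, clip $t$ to the interval obtained by moving each end of $[a,b]$ inwards by $(b-a)/n$, and average the resulting loss over shifts of $t$ by at most $(b-a)/n$. This preserves (A1), and (4) passes to the limit $n\to\infty$ by Fatou's lemma.

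Put $\theta=2\beta\eta\le\frac12$ and $G=e^{-\eta(\ell-\ell_0)}$. Since $\beta\ge1$, we have $1-\theta/2\le G\le1$.

*Step 1: coding one example.* Fix a context and omit it from the notation. Define

$$h(s,t)=\big(G(s,t)-1+\theta\big)p(s),$$

$$U^-(s,t)=\int_{-\infty}^sh(v,t)\,dv,\qquad U^+(s,t)=\theta-\int_s^\infty h(v,t)\,dv.$$

We have $\theta p/2\le h\le\theta p$. Hence $U^\pm$ take values in $[0,\theta]$, and

$$U^+(s,t)-U^-(s,t)=1-\bar G(t)\ge0,\qquad\bar G(t)=\int G(v,t)p(v)\,dv. \tag{5}$$

The derivatives $\partial_tU^\pm$ are jointly continuous. So if $s$ is a Lebesgue point of $p$, then $U^\pm$ are differentiable at $(s,t)$ for every $t$, with $\partial_sU^\pm=h$. The derivative $\partial_tG$ is at most $\eta L$ in absolute value and vanishes for $t\notin[a,b]$. By (A2), for $s$ outside a null set that does not depend on $t$,

$$|\partial_tU^-(s,t)|\le\tfrac\theta2p(s)\ \text{ if }s\le t,\qquad|\partial_tU^+(s,t)|\le\tfrac\theta2p(s)\ \text{ if }s\ge t. \tag{6}$$

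Together with $h\ge\theta p/2$, this shows that the absolutely continuous function $t\mapsto U^-(t+r,t)$ is nondecreasing for each $r\le0$. Likewise $t\mapsto U^+(t+r,t)$ is nondecreasing for each $r\ge0$.

To a residual $r$ and a prediction $t$ we assign the set of codes

$$\mathcal C(r,t)=\begin{cases}\{U^-(t+r,t)\},&r<0,\\ [\,U^-(t,t),\,U^+(t,t)\,],&r=0,\\ \{U^+(t+r,t)\},&r>0.\end{cases}$$

Call $(r,t)$ *proper* if $r=0$ or $0<F(t+r)<1$. By (A2), $p$ is positive almost everywhere on the open interval where $0<F<1$. We claim that for proper pairs,

$$r>\tilde r\ \text{ and }\ t\ge\tilde t\quad\Longrightarrow\quad\min\mathcal C(r,t)>\max\mathcal C(\tilde r,\tilde t). \tag{7}$$

If $r>0$, put $r_0=\max(\tilde r,0)$. Then

$$U^+(t+r,t)>U^+(t+r_0,t)\ge U^+(\tilde t+r_0,\tilde t)\ge\max\mathcal C(\tilde r,\tilde t).$$

If $r\le0$, then $\tilde r<0$ and

$$U^-(\tilde t+\tilde r,\tilde t)<U^-(\tilde t+r,\tilde t)\le U^-(t+r,t)=\min\mathcal C(r,t).$$

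This proves (7).

*Step 2: coding a run.* Fix $N\ge m$ and contexts $w_1,\dots,w_N$. A subscript $i$ refers to context $w_i$. A *configuration* consists of:

* a training set $M\subseteq\{1,\dots,N\}$ of size $m$;
* labels $\mathbf s\in\mathbb R^M$ with $0<F_i(s_i)<1$ and $p_i(s_i)>0$, lying outside the null sets of Lemma 1 and Step 1;
* a subset $R\subseteq M\setminus B$, where $B$ is the basis of the run on $(M,\mathbf s)$;
* a number $u_i\in\mathcal C_i(0,t_i)$ for each $i\notin M$.

Complete these numbers to a point $\mathbf u\in[0,1]^N$ as follows. For $i\in R$, let $u_i$ be the single element of $\mathcal C_i(r_i,t_i)$. For $i\in M\setminus R$, let $u_i=\theta+(1-\theta)F_i(s_i)$.

We show that $\mathbf u$ determines the configuration. Suppose that two configurations give the same point. Then

$$M\setminus R=\tilde M\setminus\tilde R=\{i:u_i>\theta\}.$$

This set contains both $B$ and $\tilde B$, so Lemma 1(ii) applies.

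On this set the labels agree, so $r_i-\tilde r_i=-(t_i-\tilde t_i)$. Off this set, $u_i$ belongs to both $\mathcal C_i(r_i,t_i)$ and $\mathcal C_i(\tilde r_i,\tilde t_i)$, and (7) applies. In both cases $(r_i-\tilde r_i)(t_i-\tilde t_i)<0$ whenever $r_i\ne\tilde r_i$.

Lemma 1(ii) now forces $\mathbf r=\tilde{\mathbf r}$ and $\boldsymbol\alpha=\tilde{\boldsymbol\alpha}$. The support of $\mathbf r$ is $M$, and $\mathbf s=\mathbf r+\mathbf t$ on $M$. The two configurations are therefore equal.

*Step 3: the volume of the codes.* For fixed $M$ and $R$, regard $\mathbf u$ as a function of $\mathbf s$ and $(u_i)_{i\notin M}$. Its Jacobian determinant is that of the $m\times m$ matrix $\mathbf J_R$ with rows

$$(1-\theta)p_i\mathbf e_i'\quad(i\in M\setminus R),\qquad h_i\mathbf e_i'+\gamma_i\boldsymbol\Pi[i,:]\quad(i\in R).$$

All functions are evaluated at $(s_i,t_i)$, and $\gamma_i$ is $\partial_tU_i^-$ or $\partial_tU_i^+$ according to the sign of $r_i$. By (6), $|\gamma_i|\le\theta p_i/2$.

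The determinant is linear in each row, and $(1-\theta)p_i+h_i=G_ip_i$. Summing over $R$ for fixed $M$ and $\mathbf s$ gives

$$\sum_{R\subseteq M\setminus B}\det\mathbf J_R=\Big(\prod_{i\in B}(1-\theta)p_i\Big)\Big(\prod_{i\in M\setminus B}G_ip_i\Big)\det(\mathbf I+\boldsymbol\Delta\boldsymbol\Pi).$$

Here $\boldsymbol\Delta$ is diagonal, with entries $0$ on $B$ and $\gamma_i/(G_ip_i)$ elsewhere. These entries are at most $\theta$ in absolute value, so

$$\det(\mathbf I+\boldsymbol\Delta\boldsymbol\Pi)=\det(\mathbf I+\boldsymbol\Pi^{1/2}\boldsymbol\Delta\boldsymbol\Pi^{1/2})\ge\det(\mathbf I-\theta\boldsymbol\Pi)\ge(1-\theta)^{\operatorname{tr}\boldsymbol\Pi}.$$

The last inequality uses $1-\theta v\ge(1-\theta)^v$ for $v\in[0,1]$. Since $G_i\le1$, we obtain

$$\sum_R|\det\mathbf J_R|\ge(1-\theta)^d\prod_{i\in M}G_ip_i.$$

By Step 2, each of these maps is injective, and their images are disjoint subsets of the unit cube. We apply the area formula and integrate out $(u_i)_{i\notin M}$ using (5). This yields

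$$\sum_{|M|=m}\mathbb E_{\mathbf s}\Big[(1-\theta)^d\prod_{i\in M}G_i(s_i,t_i)\prod_{i\notin M}\big(1-\bar G_i(t_i)\big)\Big]\le1. \tag{8}$$

*Step 4: averaging.* Now draw the contexts i.i.d. All the terms of (8) have the same expectation, and the contexts outside $M$ are independent of the run. With $\Gamma=\mathbb E_zG(z,g(x))$, we get

$$\binom Nm\,\mathbb E\Big[(1-\theta)^d(1-\Gamma)^{N-m}\prod_{i=1}^mG(z_i,g(x_i))\Big]\le1$$

for every $N\ge m$. Multiply by the Poisson weight $e^{-\nu}\nu^N/N!$ and sum over $N\ge m$. The result is

$$\mathbb E\Big[(1-\theta)^de^{-\nu\Gamma}\prod_{i=1}^m\nu\,G(z_i,g(x_i))\Big]\le m!.$$

Choose $\nu=me^{-\eta\ell_0}$, so that $\nu G=me^{-\eta\ell}$. Inequality (4) follows from $m!\le e\sqrt m\,(m/e)^m$ and from $-\ln(1-\theta)\le2\theta\ln2\le3\beta\eta$. □

We now pass to the Lasso. We include the Lasso over a fixed finite dictionary $\phi_1,\dots,\phi_n$, defined as in section 2.1 with $\phi_j(x)$ in place of $\kappa(x,x_j)$. In that case we write $k_0$ for the rank of the tight columns.

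**Lemma 3.** *Under the assumptions of Lemma 2, inequality (4) holds for the kernel Lasso with $2k$ in place of $d$. It holds for the Lasso over a fixed finite dictionary with $k_0$ in place of $d$. In both cases (A2) may be replaced by:*

**(A2′)** *We have $[a(w),b(w)]=[0,1]$ and $s\in[0,1]$. The law of $s$ given $w$ dominates $q$ times the uniform law, and $\beta\ge L/q$.*

*Proof.* Add $\frac\varepsilon2\|\boldsymbol\alpha\|_2^2$ to the objective, and let $T_\varepsilon=\{j:|\mathbf K[:,j]'\mathbf r|\ge\lambda\}$ for the resulting residual. By continuity, the weights outside $T_\varepsilon$ vanish for all nearby labels. Hence $\operatorname{tr}\boldsymbol\Pi\le\operatorname{rank}\mathbf K[:,T_\varepsilon]$ and $B\subseteq T_\varepsilon$. Lemma 2 therefore holds with $2|T_\varepsilon|$, or with $\operatorname{rank}\mathbf K[:,T_\varepsilon]$ for a fixed dictionary, in place of $d$.

Suppose that (A2′) holds. Write the conditional law of $s$ as a mixture in which the uniform law has weight $q$. In the other component, replace $s$ by $(1-\tau)s+\tau V$, where $V$ is independent and uniform on $[0,1]$. The new labels satisfy (A2). As $\tau\to0$, the labels, weights and residuals converge, and every index outside $T_\varepsilon$ eventually stays outside the corresponding set. Dominated convergence for $\mathbb E_z$, followed by Fatou's lemma, gives the inequality for the original labels.

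Finally let $\varepsilon\to0$. The norm of the weights is at most that of the least-norm Lasso solution, and every limit point solves the Lasso. So the weights converge to that solution, and $T_\varepsilon\subseteq T$ for all small $\varepsilon$. Fatou's lemma applies again. □

By Markov's inequality, whenever (4) holds we have, with probability at least $1-\delta/2$,

$$\frac1\eta\,\mathbb E_z\big[1-e^{-\eta\ell(z,g(x))}\big]\le\frac1m\sum_{i=1}^m\ell(z_i,g(x_i))+\frac{3\beta d}m+\frac\Lambda{\eta m}, \tag{9}$$

where $\Lambda=\ln(2e\sqrt m/\delta)$. This gives our main result.

**Theorem 1.** *Fix a kernel $\kappa$, a penalty $\lambda>0$ and $\delta\in(0,1)$. Let $f$ be the clipped kernel Lasso, trained on labels in $[0,1]$ with noise level $q$, and let $k$ be its number of tight constraints. With probability at least $1-\delta$ over the sample and any added noise,*

$$|\mathrm{err}(f)-\mathrm{err}_S(f)|\le\frac{12k}{qm}+\sqrt{\frac{2\Lambda}m}+\frac{8\Lambda}{qm}.$$

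*Proof.* Let $\ell(z,t)=(\bar t-y)^2$, where $\bar t$ is $t$ clipped to $[0,1]$. Then (A1) and (A2′) hold with $L=2$ and $\beta=2/q$. Since $1-e^{-v}\ge v-v^2/2$ for $v\ge0$, Lemma 3 and (9) give

$$\mathrm{err}(f)-\mathrm{err}_S(f)\le\frac{12k}{qm}+\frac\eta2+\frac\Lambda{\eta m}.$$

Take $\eta=\min\{\sqrt{2\Lambda/m},\,q/8\}$. The last two terms then sum to at most $\sqrt{2\Lambda/m}+8\Lambda/(qm)$. The same argument for the loss $1-\ell$ gives the other direction. □

For fixed features, the argument gives the following.

**Theorem 2.** *Let the training labels lie in $[0,1]$ and have noise level $q$, and let predictions be clipped to $[0,1]$.*

*(i) The Lasso with a fixed penalty, over any fixed finite dictionary, satisfies the bound of Theorem 1 with $6k_0$ in place of $12k$.*

*(ii) Suppose also that $s=y$ has a conditional density given $x$. Then every rule of type (a) satisfies that bound with $6\operatorname{tr}\boldsymbol\Pi$ in place of $12k$.*

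*Proof.* Repeat the proof of Theorem 1, using Lemma 3 for (i) and Lemma 2 for (ii). □

*Remark 1.* The size of the dictionary does not appear in (i). It could consist of all Boolean functions on a finite set, so that uniform convergence gives nothing even for a single basis function. For almost every label vector, $k_0$ is at most the number of nonzero weights [22]. So with noisy labels the Lasso cannot overfit by finding a few lucky functions among very many: a large gap must show up as a large number of selected functions. In (ii), $\operatorname{tr}\boldsymbol\Pi$ is Stein's estimate of the degrees of freedom. For kernel ridge regression it is $\operatorname{tr}\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$.

The term $\sqrt{2\Lambda/m}$ can be avoided when regressors are compared with one another. Let $\mu(x)=\mathbb E[y\mid x]$, and let $\mathcal E(f)=\mathrm{err}(f)-\mathrm{err}(\mu)$ be the excess error.

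**Corollary 1.** *Let the training labels lie in $[0,1]$ and have noise level $q$. Fix $0<\eta\le q/4$ and put $\Lambda_J=\ln(2eJ\sqrt m/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$(1-2\eta)\,\mathcal E(f_{\hat\jmath})\le\min_{j\le J}\Big\{(1+2\eta)\,\mathcal E(f_j)+\frac{24k_j}{qm}\Big\}+\frac{4\Lambda_J}{\eta m}.$$

*Proof.* Use the two losses $\ell=\pm\frac12\big[(\bar t-y)^2-(\mu(x)-y)^2\big]$. They take values in $[-\frac12,\frac12]$ and satisfy (A1) and (A2′) with $L=1$ and $\beta=1/q$. Also $\ell^2\le(\bar t-\mu(x))^2$, so $\mathbb E_z\ell^2\le\mathcal E(f_j)$ for the $j$th regressor.

Put $\mathcal E_S(f)=\mathrm{err}_S(f)-\mathrm{err}_S(\mu)$. We apply (9), the inequality $1-e^{-v}\ge v-v^2$ for $v\ge-1$, and a union bound. With probability at least $1-\delta$, for every $j$,

$$|\mathcal E(f_j)-\mathcal E_S(f_j)|\le2\eta\,\mathcal E(f_j)+\frac{12k_j}{qm}+\frac{2\Lambda_J}{\eta m}.$$

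The index $\hat\jmath$ minimises $\mathcal E_S(f_j)+12k_j/(qm)$. Applying the last display to $\hat\jmath$ and to $j$ proves the claim. □

Gaussian noise of any variance is also covered, if the loss is truncated at the noise level. In this case $k$ can be bounded in advance as well. Put $\mathrm{err}_\sigma(g)=\mathbb E_x\min\{(g(x)-\mu(x))^2,\sigma^2\}$ and $\boldsymbol\mu=(\mu(x_i))_{i\le m}$.

**Corollary 2.** *Let $s=y=\mu(x)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$. Let $g$ be the kernel Lasso with a fixed penalty $\lambda>0$.*

*(i) With probability at least $1-\delta$,*

$$m\,\mathrm{err}_\sigma(g)\le\tfrac{56}{55}\big(\|\mathbf K\boldsymbol\alpha-\boldsymbol\mu\|_2^2+\sigma^2(42k+28\Lambda)\big).$$

*(ii) Suppose that, almost surely, $\mathbf K$ is invertible and its columns lie within distance $\rho$ of a subspace of dimension $D$. Let $\lambda\ge2\sigma\rho\sqrt{2\ln(2m/\delta)}$. Then, with probability at least $1-4\delta$ and for an absolute constant $C$,*

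$$m\,\mathrm{err}_\sigma(g)+\sigma^2k\le C\Big(\min_{\boldsymbol\alpha^*}\big\{\|\mathbf K\boldsymbol\alpha^*-\boldsymbol\mu\|_2^2+\lambda\|\boldsymbol\alpha^*\|_1\big\}+\sigma^2(D+\Lambda)\Big).$$

*Proof.* Take $\ell=\min\{(t-\mu(x))^2/\sigma^2,1\}$, with $L=2/\sigma$ and $[a,b]=[\mu(x)-\sigma,\mu(x)+\sigma]$. The ratio $F/p$ is increasing and is below $3.5\sigma$ at $b$. By symmetry, (A2) holds with $\beta=7$. Part (i) follows from (9) with $\eta=1/28$, since $1-e^{-\eta\ell}\ge\eta(1-\eta/2)\ell$.

For (ii), condition on the inputs and put $\mathbf v=\mathbf K\boldsymbol\alpha-\boldsymbol\mu$. The map $\boldsymbol\xi\mapsto\mathbf v$ is monotone, and its Jacobian is almost everywhere a projection of rank $k$ [25]. So $\boldsymbol\xi\mapsto\boldsymbol\xi+\mathbf v$ is injective, with Jacobian determinant $2^k$. Changing variables in the Gaussian integral gives

$$\mathbb E\big[2^k\exp\big(-(\boldsymbol\xi'\mathbf v+\tfrac12\|\mathbf v\|_2^2)/\sigma^2\big)\big]\le1.$$

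Hence, with probability at least $1-\delta$,

$$\sigma^2k\ln2\le\boldsymbol\xi'\mathbf v+\tfrac12\|\mathbf v\|_2^2+\sigma^2\ln(1/\delta). \tag{10}$$

We bound the right side by a standard projection argument, as in [7]. Let $\boldsymbol\alpha^*$ attain the minimum and put $\mathbf b=\mathbf K\boldsymbol\alpha^*-\boldsymbol\mu$. Let $\mathbf Q$ project onto the span of $\mathbf b$ and the given subspace, and put $\zeta=\|\mathbf Q\boldsymbol\xi\|_2$. With probability at least $1-2\delta$,

$$\|\mathbf K'(\mathbf I-\mathbf Q)\boldsymbol\xi\|_\infty\le\lambda/2,\qquad\zeta^2\le\sigma^2\big(2D+2+3\ln(1/\delta)\big).$$

On this event $\boldsymbol\xi'\mathbf v\le\zeta\|\mathbf v\|_2+\frac\lambda2(\|\boldsymbol\alpha\|_1+\|\boldsymbol\alpha^*\|_1)$. Comparing the objective values of $\boldsymbol\alpha$ and $\boldsymbol\alpha^*$ then gives

$$\tfrac12\|\mathbf v\|_2^2+\max\{\boldsymbol\xi'\mathbf v,0\}\le2\zeta\|\mathbf v\|_2+2\lambda\|\boldsymbol\alpha^*\|_1+\|\mathbf b\|_2^2+\tfrac12\zeta^2.$$

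The left side is therefore at most a constant times $\|\mathbf b\|_2^2+\lambda\|\boldsymbol\alpha^*\|_1+\zeta^2$. Combining this with (10) and (i) completes the proof. □

## 3 Examples

We now examine which parts of the bound can be improved. The *gap* means $\mathrm{err}(f)-\mathrm{err}_S(f)$.

**Proposition 1.** *(i) For every $\rho\in(0,1]$ there is a kernel Lasso problem, with a positive semidefinite kernel and $q=1$, in which $\mathbb E[k]=\rho m/2$ and the expected gap is $\mathbb E[k]/(3m)$.*

*(ii) For every $q\in(0,1]$ there are Lasso problems over fixed finite dictionaries, one for each $m$, with noise level $q$ and gap at least $k_0/(5qm)$ with probability tending to one. Without noise, the gap can tend to $5/16$ while $k_0=1$.*

*Proof.* For (i), let $x$ and $y$ be independent and uniform on $[0,1]$. Let $\kappa(x,\tilde x)=1$ if $x=\tilde x\le\rho$, and $0$ otherwise, and take $\lambda=\frac12$. The weight of each example with $x_i\le\rho$ is $(y_i-\frac12)_+$, and $f$ vanishes at almost every new input. So $\mathbb E[k]=\rho m/2$, and the expected gap is $\rho\,\mathbb E(y^2-\frac14)_+=\rho/6$.

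For (ii), let $x$ be uniform on $m^3$ points, so that the training inputs are distinct with probability tending to one. The dictionary consists of the indicators of all subsets. Independently of $x$, let $y$ be uniform with probability $q$ and equal to $1$ otherwise. Take $\lambda=m\,\mathbb E(y-\frac12)_+$, and define $\tau$ by $\sum_i(y_i-\tau)_+=\lambda$. Then $\tau\to\frac12$ in probability.

The residuals $(y_i-\tau)_+$ satisfy all the dual constraints, and the tight subsets are those containing every input with $y_i>\tau$. The fitted values $\min(y_i,\tau)=\int_0^\tau\mathbf 1\{y_i>v\}\,dv$ are a nonnegative combination of tight columns, so they are optimal.

Every solution has total weight $\tau$. The least-norm solution is invariant under toggling an unseen input in all subsets, so it predicts $\tau/2$ at each unseen input. The gap therefore tends to

$$\mathbb E(y-\tfrac14)^2-\mathbb E(y-\tfrac12)_+^2=\tfrac5{16}(1-q)+\tfrac5{48}q\ge\tfrac5{48}.$$

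Finally $k_0=1+|\{i:y_i\le\tau\}|$. Thus $k_0/(qm)\to\frac12$ if $q>0$, and $k_0=1$ if $q=0$. □

### 3.1 Greedy Weights

The shrinkage in section 2.2 is also essential. Without it the square root in the bound of [8] cannot be removed, even when the labels are pure noise.

**Proposition 2.** *Let $k\ge1$ and $m\ge3k$. There is a positive semidefinite kernel and a distribution with $q=1$ for which the regressor returned by KPFP after $k$ steps has expected gap at least $\frac1{14}\sqrt{k/m}$.*

*Proof.* Let $x$ be uniform on $2k$ cells, let $\kappa$ be the indicator that two cells are equal, and let $y$ be uniform and independent of $x$. Suppose that cell $j$ contains $n_j$ examples, with label sum $Y_j$.

Distinct columns are orthogonal. KPFP therefore selects the set $H$ of the $k$ cells with the largest $Y_j$, and never releases a constraint. It predicts $Y_j/n_j$ on these cells and zero elsewhere. If it runs out of nonempty cells, we complete $H$ with randomly chosen empty cells, on which it predicts zero.

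Each selected cell lowers the true error by at most $1/(8k)$. It lowers the total training loss by $Y_j^2/n_j\ge Y_j-n_j/4$, with both sides read as zero for an empty cell.

Let $\pi(y)$ be the probability that $x_1\in H$ given $y_1=y$. This function is nondecreasing, so its covariance with $y$ is nonnegative. The expected gap is thus at least

$$\mathbb E\big[(y-\tfrac14)(\pi(y)-\tfrac12)\big]\ge\tfrac12\mathbb E\big[y(\pi(y)-\tfrac12)\big]=\frac1{2m}\Big(\mathbb E\sum_{j\in H}Y_j-\frac m4\Big)\ge\frac k{4m}\,\mathbb E|Y_1-Y_2|.$$

For the last inequality, we paired the cells and compared $H$ with the set containing the cell of larger sum from each pair.

The difference $Y_1-Y_2$ is a sum of independent symmetric terms bounded by one. Its variance is $v=m/(3k)\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Y_1-Y_2|\ge\sqrt v/2$. The claim follows because $8\sqrt3<14$. □

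For $\ln m\ll k\ll m$, this gap is of larger order than the bound of Theorem 1 with $\delta=1/m$.

## 4 Conclusions

Sample compression charges a sparse kernel regressor for every set of basis vectors that it might have chosen. We have shown that the Lasso avoids this charge when its labels are noisy. For labels in $[0,1]$ with noise level $q$, and with clipped predictions, each tight constraint of the polar polytope adds $12/(qm)$ to the bound on the gap. This holds for every kernel and input distribution, and an analogous bound holds for fixed finite dictionaries of any size. Minimising the bound over a grid of penalties selects the number of basis vectors with an oracle guarantee.

This answers the question of [8] for the shrunk weights under label noise, and Proposition 2 shows that the same improvement is impossible for the original greedy weights. Added noise may increase $k$, and we have not optimised the constants or tested the rule on data. A natural next step is a bound that holds along the whole regularisation path without a grid.

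## References

1. Bayati, M., Erdogdu, M.A., Montanari, A.: Estimating LASSO risk and noise level. In: Advances in Neural Information Processing Systems, vol. 26 (2013)
2. Bellec, P.C.: Out-of-sample error estimation for M-estimators with convex penalty. Information and Inference 12(4) (2023)
3. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: Conference on Learning Theory (2020)
4. Campi, M.C., Garatti, S.: Compression, generalization and learning. Journal of Machine Learning Research 24 (2023)
5. Catoni, O.: PAC-Bayesian Supervised Classification. IMS Lecture Notes, vol. 56 (2007)
6. Chaudhuri, K., Monteleoni, C., Sarwate, A.D.: Differentially private empirical risk minimization. Journal of Machine Learning Research 12, 1069–1109 (2011)
7. Dalalyan, A.S., Hebiri, M., Lederer, J.: On the prediction performance of the Lasso. Bernoulli 23(1), 552–581 (2017)
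8. Diethe, T., Hussain, Z.: Kernel polytope faces pursuit. In: ECML PKDD (2009)
9. Efron, B., Hastie, T., Johnstone, I., Tibshirani, R.: Least angle regression. Annals of Statistics 32(2), 407–499 (2004)
10. Federer, H.: Geometric Measure Theory. Springer (1969)
11. Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik-Chervonenkis dimension. Machine Learning 21(3), 269–304 (1995)
12. Garg, S., Balakrishnan, S., Kolter, J.Z., Lipton, Z.C.: RATT: Leveraging unlabeled data to guarantee generalization. In: International Conference on Machine Learning (2021)
13. Hanneke, S., Kontorovich, A.: A sharp lower bound for agnostic learning with sample compression schemes. In: Algorithmic Learning Theory (2019)
14. Hanneke, S., Kontorovich, A.: Stable sample compression schemes: New applications and an optimal SVM margin bound. In: Algorithmic Learning Theory (2021)
15. Hussain, Z., Shawe-Taylor, J.: Theory of matching pursuit. In: Advances in Neural Information Processing Systems, vol. 21, pp. 721–728 (2009)
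16. Lin, S., Zeng, J., Fang, J., Xu, Z.: Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel. arXiv:1312.5465 (2013)
17. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. Discrete and Computational Geometry 51(4), 926–963 (2014)
18. Mourtada, J., Vaškevičius, T., Zhivotovskiy, N.: Distribution-free robust linear regression. Mathematical Statistics and Learning 4 (2021)
19. Plumbley, M.D.: Recovery of sparse representations by polytope faces pursuit. In: ICA 2006. LNCS, vol. 3889, pp. 206–213. Springer (2006)
20. Shi, L., Feng, Y.L., Zhou, D.X.: Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces. Applied and Computational Harmonic Analysis 31(2), 286–302 (2011)
21. Tibshirani, R.: Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society B 58(1), 267–288 (1996)
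22. Tibshirani, R.J., Taylor, J.: Degrees of freedom in lasso problems. Annals of Statistics 40(2), 1198–1232 (2012)
23. Vincent, P., Bengio, Y.: Kernel matching pursuit. Machine Learning 48, 165–187 (2002)
24. Xu, H., Caramanis, C., Mannor, S.: Sparse algorithms are not stable: A no-free-lunch theorem. IEEE Transactions on Pattern Analysis and Machine Intelligence 34(1), 187–193 (2012)
25. Zou, H., Hastie, T., Tibshirani, R.: On the "degrees of freedom" of the lasso. Annals of Statistics 35(5), 2173–2192 (2007)
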